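\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short stability proof for sampled-data linear control with artificial delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Selivanov and Fridman on LTI systems of relative degree $r\ge2$ controlled by a linear combination of $r$ output samples under periodic sampling. First, we show that their linear matrix inequality (LMI) implies exponential stability by evaluating it at one vector and integrating along a solution. No Lyapunov-Krasovskii functional is constructed. Then, we assume that a linear feedback of the output and its first $r-1$ derivatives provides a decay rate $\alpha'>0$. Its sampled-data implementation is the same feedback applied to an interpolation polynomial. Rolle's theorem and variation of constants show that any given decay rate $\alpha<\alpha'$ is retained if the largest delay is small enough. This argument does not use the LMI and admits arbitrary distinct delays that are multiples of the sampling period.
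\end{abstract}

\section{Introduction}
A stabilizing feedback for a plant of relative degree two or more often involves output derivatives that no sensor provides. Finite differences turn it into a feedback of current and past outputs \cite{Ilchmann2004,Niculescu2004}. The stability of the resulting loop for small delays was established by gap metric methods in \cite{French2009} and, for perturbed chains of integrators, by weighted supremum estimates in \cite{Karafyllis2008}.

This paper concerns the \textit{sampled-data} version of such feedback. For LTI systems of relative degree $r\ge2$, Selivanov and Fridman \cite[Theorem~1]{SF2018} proved two statements. The first is an LMI condition for exponential stability. The second says that, with particular gains and delays, fast sampling retains any decay rate below that of a stabilizing derivative-dependent controller. Their proof uses a discontinuous Lyapunov-Krasovskii functional with $3r-1$ integral terms, which come from \cite{Liu2012} and \cite{Fridman2017}. The second statement is deduced from the first by estimating an inverse Vandermonde matrix and scaling the decision variables. Another functional and other LMIs were later used in \cite{SF2018b} to treat consecutive samples. For PID control with a backward difference, a spectral analysis of fast sampling is given in \cite{Liu2026}.

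Here, we prove both statements of \cite[Theorem~1]{SF2018} directly and independently of each other. For the first, we note that each error in the loop is a delayed copy of one sampling error or an integral of delayed copies of $y^{(r)}$. In an exponentially weighted norm, a delay costs only a scalar factor, so a single integration of the LMI gives the decay estimate. For the second, we write the controller in terms of the polynomial interpolating the samples. The large gains then disappear from the analysis, and only the length of the interpolation window matters. In particular, the special choice of delays made in \cite{SF2018} is not needed for stability.

The tools are classical. The error representation is that of \cite{Fridman2017,SF2018}. Treating the sampling error as an operator with $L^2$-gain $2h/\pi$, where $h$ is the sampling period, is due to Mirkin \cite{Mirkin2007}. Integrating an LMI against such bounds is the method of integral quadratic constraints \cite{Megretski1997}; see \cite{Hu2016} for decay rates. The closest precedent for the second part is \cite[Proposition~2.3]{Karafyllis2008}, from which we take the small-gain step in a weighted supremum norm. That result deals with continuous measurements and equally spaced delays, and bounds the error through an inverse Vandermonde matrix.

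The theorem is stated in Section~\ref{sec:2} and proved in Appendix~\ref{app:proof}. The event-triggered and PID results of \cite{SF2018} are not considered.

\textit{Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|v|_W^2=v^TWv$ for a symmetric $W\ge0$. We write $I_l$ for the identity matrix of size $l$, $\mathbf{1}_r$ for the column of $r$ ones, $\otimes$ for the Kronecker product, and $\col\{\cdot\}$ for stacked vectors. At sampling instants, derivatives are taken from the right.

\subsection*{Auxiliary lemmas}
We need two textbook facts, whose proofs are included. The first is a case of \cite[Lemma~1]{SF2018}, and the identity proving it is classical \cite[Ch.~VII]{Hardy1952}.

\begin{lemma}[Wirtinger inequality]\label{lem:Wirt}
Let $0<b-a\le h$ and $\alpha\ge0$. If $g$ is a $C^1$ vector function on $[a,b]$ with $g(a)=0$, then
\begin{equation*}\textstyle
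\int_a^be^{2\alpha t}|g|^2\,dt\le\frac{4h^2}{\pi^2}e^{2\alpha h}\int_a^be^{2\alpha t}|\dot g|^2\,dt.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\omega=\frac{\pi}{2h}$ and $\rho(t)=\omega\cot(\omega(t-a))$. Since $\dot\rho=-\omega^2-\rho^2$,
\begin{equation*}\textstyle
|\dot g|^2-\omega^2|g|^2=|\dot g-\rho g|^2+\frac{d}{dt}\left(\rho|g|^2\right).
\end{equation*}
The function $\rho|g|^2$ tends to zero at $a$ and is nonnegative at $b$, so integration gives the claim for $\alpha=0$. The general case follows because $e^{2\alpha t}$ varies on $[a,b]$ by a factor of at most $e^{2\alpha h}$.
\end{IEEEproof}

\begin{lemma}[Interpolation error]\label{lem:Rolle}
Let $y\colon[a,b]\to\R^l$ be of class $C^{r-1}$ with $y^{(r-1)}$ piecewise $C^1$. If a polynomial $p$ of degree less than $r$ agrees with $y$ at $r$ distinct points of $[a,b]$, then, on $[a,b]$,
\begin{equation*}
|y^{(j)}-p^{(j)}|\le(b-a)^{r-j}\sup|y^{(r)}|,\quad j=0,\ldots,r-1.
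\end{equation*}
\end{lemma}
\begin{IEEEproof}
For any unit vector $\xi$, the function $g=\xi^T(y-p)$ has $r$ zeros. By Rolle's theorem, $g^{(j)}$ has a zero for each $j<r$, whence $\sup|g^{(j)}|\le(b-a)\sup|g^{(j+1)}|$. Iterate this bound and use $g^{(r)}=\xi^Ty^{(r)}$.
\end{IEEEproof}

\section{Derivative-dependent control from output samples}\label{sec:2}
The plant is
\begin{equation}\label{LTI}
\dot x=Ax+Bu,\quad y=Cx,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^l$. It has relative degree $r\ge2$:
\begin{equation}\label{reldeg}
CB=\cdots=CA^{r-2}B=0,\quad CA^{r-1}B\neq0.
\end{equation}
Differentiating the output repeatedly, we get
\begin{equation}\label{y}
y^{(j)}=CA^jx\quad(0\le j<r),\qquad y^{(r)}=CA^{r-1}\dot x.
\end{equation}
Let $\bar C=\col\{C,CA,\ldots,CA^{r-1}\}$. The derivative-dependent controller with gains $\bar K=[\bar K_0,\ldots,\bar K_{r-1}]$, $\bar K_j\in\R^{m\times l}$, is
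\begin{equation}\label{ideal}\textstyle
u(t)=\sum_{j=0}^{r-1}\bar K_jy^{(j)}(t)=\bar K\bar Cx(t).
\end{equation}
It yields $\dot x=\bar Dx$ with $\bar D=A+B\bar K\bar C$.

Suppose now that $y$ is measured only at $t_k=kh$, where $h>0$ and $k=0,1,\ldots$ Fix integers $0=q_0<q_1<\cdots<q_{r-1}$ and put
\begin{equation*}
\tau_i=q_ih,\qquad\tau=\tau_{r-1}\ge h.
\end{equation*}
The sampled-data controller with gains $K=[K_0,\ldots,K_{r-1}]$, $K_i\in\R^{m\times l}$, is
\begin{equation}\label{sampled}\textstyle
u(t)=\sum_{i=0}^{r-1}K_iy(t_k-\tau_i),\quad t\in[t_k,t_{k+1}),
\end{equation}
where $y(t)=0$ for $t<0$.

A controller \textit{exponentially stabilizes} \eqref{LTI} \textit{with the decay rate} $\alpha>0$ if $|x(t)|\le c_0e^{-\alpha t}|x(0)|$ for some $c_0$, all solutions, and all $t\ge0$. Solutions depend linearly on $x(0)\in\R^n$, so it suffices to check that $e^{\alpha t}x(t)$ is bounded for each of them.

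\subsection{Stability conditions}
Define the block matrix
\begin{equation*}\textstyle
M=\left[\frac{(-\tau_i)^j}{j!}I_l\right]_{i,j=0}^{r-1}\qquad(0^0=1).
\end{equation*}
For every $\R^l$-valued polynomial $p$ of degree less than $r$,
\begin{equation}\label{M}
\col\{p(t-\tau_i)\}_{i=0}^{r-1}=M\col\{p^{(j)}(t)\}_{j=0}^{r-1}.
\end{equation}
Such a polynomial is determined by $r$ values, so $M$ is invertible. As in \cite{SF2018}, the controller \eqref{ideal} is implemented by taking
\begin{equation}\label{gains}
K=\bar KM^{-1}.
\end{equation}

For arbitrary $K$, the closed loop can be written as follows. Let $\delta_0(t)=y(t_k)-y(t)$ on $[t_k,t_{k+1})$, extend $\delta_0$ and $y^{(r)}$ by zero to $t<0$, and set
\begin{equation}\label{errors}
\begin{aligned}
\delta_i(t)&=\delta_0(t-\tau_i),\\
\kappa_i(t)&\textstyle=(-1)^r\int_0^{\tau_i}\frac{(\tau_i-s)^{r-1}}{(r-1)!}\,y^{(r)}(t-s)\,ds.
\end{aligned}
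\end{equation}
Let $t\in[t_k,t_{k+1})$ and $t\ge\tau$. Since $\tau_i$ is a multiple of $h$, we have $y(t_k-\tau_i)=y(t-\tau_i)+\delta_i(t)$. Taylor's formula then gives
\begin{equation*}\textstyle
y(t_k-\tau_i)=\sum_{j=0}^{r-1}\frac{(-\tau_i)^j}{j!}y^{(j)}(t)+\kappa_i(t)+\delta_i(t),
\end{equation*}
where $\kappa_0=0$. Hence, with $D=A+BKM\bar C$,
\begin{equation}\label{closed}\textstyle
\dot x=Dx+B\sum_{i=0}^{r-1}K_i\delta_i+B\sum_{i=1}^{r-1}K_i\kappa_i,\quad t\ge\tau.
\end{equation}

\begin{theorem}[cf.\ {\cite[Theorem~1]{SF2018}}]\label{th:1}
Let the plant \eqref{LTI} satisfy \eqref{reldeg}.
\begin{itemize}
\item[(i)] Fix $h$, $q_i$, and $K$ in \eqref{sampled}, and let $\alpha>0$. For positive-definite $P\in\R^{n\times n}$ and $W_0,\ldots,W_{r-1}$, $R_1,\ldots,R_{r-1}\in\R^{m\times m}$, put $H=\sum_{i=1}^{r-1}\tau_i^rK_i^TR_iK_i$ and let $\Phi$ be the symmetric matrix with the blocks
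\begin{align*}
\Phi_{11}&=PD+D^TP+2\alpha P\\
&\quad\textstyle+h^2e^{2\alpha h}\sum_{i=0}^{r-1}(K_iCA)^TW_iK_iCA,\\
\Phi_{12}&=\mathbf{1}_r^T\otimes PB,\quad\Phi_{13}=\mathbf{1}_{r-1}^T\otimes PB,\\
\Phi_{14}&=(CA^{r-1}D)^TH,\quad\Phi_{23}=0,\\
\Phi_{22}&\textstyle=-\frac{\pi^2}{4}\diag\{e^{-2\alpha\tau_i}W_i\}_{i=0}^{r-1},\\
\Phi_{24}&=\mathbf{1}_r\otimes(CA^{r-1}B)^TH,\\
\Phi_{33}&=-(r!)^2\diag\{\tau_i^{-r}e^{-2\alpha\tau_i}R_i\}_{i=1}^{r-1},\\
\Phi_{34}&=\mathbf{1}_{r-1}\otimes(CA^{r-1}B)^TH,\quad\Phi_{44}=-H.
\end{align*}
If $\Phi\le0$ for some such $P$, $W_i$, $R_i$, then \eqref{sampled} exponentially stabilizes \eqref{LTI} with the decay rate $\alpha$.
\item[(ii)] Suppose that \eqref{ideal} exponentially stabilizes \eqref{LTI} with a decay rate $\alpha'$, and let $0<\alpha<\alpha'$. There is $\tau^*>0$ such that \eqref{sampled} with the gains \eqref{gains} exponentially stabilizes \eqref{LTI} with the decay rate $\alpha$ whenever $q_{r-1}h\le\tau^*$. In particular, this holds for $q_i=i\lfloor h^{\frac1r-1}\rfloor$ and all small enough $h>0$.
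\end{itemize}
\end{theorem}

Appendix~\ref{app:proof} contains the proof.

\begin{remark}
Part (i) and the last sentence of (ii) make up \cite[Theorem~1]{SF2018}. Our proof of (i) rests on the same two error bounds that are built into the functional of \cite{SF2018}. We apply them once, to the whole solution. This removes the construction of the functional, its differentiation, and the checks of its sign and jumps. Jensen's inequality and the Schur complement are not used either. The proof of (ii) needs only Lemma~\ref{lem:Rolle} and variation of constants. It does not use (i), the errors \eqref{errors}, or any bound on $M^{-1}$.
\end{remark}

\begin{remark}\label{rem:feas}
We do not optimize $\tau^*$. To compute a sampling period, one may decrease $h$ until $\Phi\le0$ is feasible, as proposed in \cite{SF2018}. Under the assumptions of (ii), with the gains \eqref{gains} and $q_i=i\lfloor h^{\frac1r-1}\rfloor$, the LMI is indeed feasible for all small $h$. This fact is a by-product of the original proof. Theorem~\ref{th:1} no longer depends on it, but we verify it in Appendix~\ref{app:feas} for completeness.
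\end{remark}

\subsection{Example}
We illustrate the interpolation form of \eqref{gains} on the plant $\dddot y=u$ from \cite{SF2018}, for which $r=3$. Let $q_2=2q_1$ and $y_i=y(t_k-\tau_i)$. The parabola $p$ through these three samples has $p(t_k)=y_0$,
\begin{equation*}
\dot p(t_k)=\frac{3y_0-4y_1+y_2}{2\tau_1},\quad\ddot p(t_k)=\frac{y_0-2y_1+y_2}{\tau_1^2}.
\end{equation*}
Substitute these values for $y$, $\dot y$, $\ddot y$ in \eqref{ideal}. The stabilizing gains $\bar K=-[2\times10^{-4},\,0.06,\,0.342]$ and the delay $\tau_1=30\times0.044$ used in \cite{SF2018} give
\begin{equation*}
u\approx-0.265\,y_0+0.483\,y_1-0.219\,y_2,
\end{equation*}
which is the controller reported there. For these $\bar K$, Theorem~\ref{th:1}(ii) guarantees stability whenever $q_2h$ is below one fixed threshold, whether the samples are consecutive, equally spaced, or unequally spaced.

\appendices
\section{Proof of Theorem~\ref{th:1}}\label{app:proof}
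(i) Fix a solution and $T\ge\tau$, and let $\|f\|^2=\int_0^Te^{2\alpha t}|f(t)|^2\,dt$. If $f$ vanishes for $t<0$, a change of variables gives
\begin{equation}\label{shift}
\|f(\cdot-s)\|\le e^{\alpha s}\|f\|,\quad s\ge0.
\end{equation}
Let $L$ be any matrix with $l$ columns. Lemma~\ref{lem:Wirt}, applied on each sampling interval cut off at $T$, yields $\|L\delta_0\|\le\frac{2h}{\pi}e^{\alpha h}\|L\dot y\|$. By \eqref{errors}, \eqref{shift}, and the triangle inequality for integrals,
\begin{equation}\label{bounds}
\begin{aligned}
\|L\delta_i\|&\textstyle\le\frac{2h}{\pi}e^{\alpha(h+\tau_i)}\|L\dot y\|,\\
\|L\kappa_i\|&\textstyle\le\frac{\tau_i^r}{r!}e^{\alpha\tau_i}\|Ly^{(r)}\|.
\end{aligned}
\end{equation}

For $t\ge0$, put $V=x^TPx$ and
\begin{align*}
\psi={}&\dot V+2\alpha V\\
&\textstyle+\sum_{i=0}^{r-1}\left[h^2e^{2\alpha h}|K_i\dot y|_{W_i}^2-\frac{\pi^2}{4}e^{-2\alpha\tau_i}|K_i\delta_i|_{W_i}^2\right]\\
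&\textstyle+\sum_{i=1}^{r-1}\left[\tau_i^r|K_iy^{(r)}|_{R_i}^2-\frac{(r!)^2}{\tau_i^r}e^{-2\alpha\tau_i}|K_i\kappa_i|_{R_i}^2\right].
\end{align*}
For $t\ge\tau$, we have $\psi=\eta^T\Phi\eta\le0$, where
\begin{multline*}
\eta=\col\{x,\,K_0\delta_0,\ldots,K_{r-1}\delta_{r-1},\\
K_1\kappa_1,\ldots,K_{r-1}\kappa_{r-1},\,y^{(r)}\}.
\end{multline*}
Indeed, by \eqref{closed} and \eqref{y}, the terms of $\eta^T\Phi\eta$ containing $P$ add up to $\dot V+2\alpha V$, and those containing $H$ add up to
\begin{equation*}\textstyle
2(CA^{r-1}\dot x)^THy^{(r)}-|y^{(r)}|_H^2=\sum_{i=1}^{r-1}\tau_i^r|K_iy^{(r)}|_{R_i}^2.
\end{equation*}
The remaining terms are read off $\Phi_{11}$, $\Phi_{22}$, and $\Phi_{33}$ using $CAx=\dot y$.

Now integrate $e^{2\alpha t}\psi$ over $[0,T]$. By \eqref{bounds} with $L=W_i^{1/2}K_i$ and $L=R_i^{1/2}K_i$, every square bracket contributes a nonnegative amount. Therefore,
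\begin{equation*}\textstyle
e^{2\alpha T}V(T)-V(0)\le\int_0^Te^{2\alpha t}\psi\,dt\le\int_0^\tau e^{2\alpha t}\psi\,dt.
\end{equation*}
The right-hand side does not depend on $T$. Since $P>0$, the function $e^{\alpha t}x(t)$ is bounded.

(ii) Assume $\tau\le1$, fix a solution, and let
\begin{equation*}
f=\dot x-\bar Dx=B(u-\bar K\bar Cx).
\end{equation*}
Take $t\in[t_k,t_{k+1})$ with $t\ge\tau$, so that $t_k\ge\tau$. Let $p$ be the polynomial of degree less than $r$ that interpolates $y$ at the $r$ points $t_k-\tau_i$. By \eqref{sampled}--\eqref{gains}, $u(t)=\sum_{j=0}^{r-1}\bar K_jp^{(j)}(t_k)$. Hence,
\begin{equation*}\textstyle
f(t)=B\sum_{j=0}^{r-1}\bar K_j(p-y)^{(j)}(t_k)-B\bar K\bar C\int_{t_k}^t\dot x(s)\,ds.
\end{equation*}
Using Lemma~\ref{lem:Rolle} on $[t_k-\tau,t_k]$, the relation $y^{(r)}=CA^{r-1}\dot x$, and $h\le\tau\le1$, we obtain
\begin{equation}\label{small}
|f(t)|\le c\tau\sup_{[t_k-\tau,\,t]}|\dot x|,
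\end{equation}
where $c=|CA^{r-1}|\sum_{j}|B\bar K_j|+|B\bar K\bar C|$.

The function $\mu(t)=|x(0)|+\sup_{0\le s\le t}e^{\alpha s}|f(s)|$ is finite and nondecreasing. By assumption, $|e^{\bar Dt}|\le c_0e^{-\alpha't}$. Variation of constants in $\dot x=\bar Dx+f$ gives $e^{\alpha t}|x(t)|\le c_0(1+\frac{1}{\alpha'-\alpha})\mu(t)$. The same equation then bounds $\dot x$, so that
\begin{equation}\label{voc}
e^{\alpha t}\left(|x(t)|+|\dot x(t)|\right)\le\gamma\mu(t),\quad t\ge0.
\end{equation}
Neither $c$ nor $\gamma$ depends on $h$, the delays, or the solution. Choose $\tau^*\in(0,1]$ with $c\gamma\tau^*e^{2\alpha\tau^*}\le\frac12$, and let $\tau\le\tau^*$. The interval in \eqref{small} has length at most $2\tau$. Thus, \eqref{small} and \eqref{voc} give $e^{\alpha t}|f(t)|\le\frac12\mu(t)$ for all $t\ge\tau$, whence
\begin{equation*}\textstyle
\mu(t)\le\mu(\tau)+\frac12\mu(t).
\end{equation*}
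So $\mu\le2\mu(\tau)$, and $e^{\alpha t}x(t)$ is bounded by \eqref{voc}.

Finally, for $h\le1$ the integers $q_i=i\lfloor h^{\frac1r-1}\rfloor$ are strictly increasing, and $q_{r-1}h\le(r-1)h^{\frac1r}\le\tau^*$ for small $h$.\hfill$\blacksquare$

\section{Proof of the claim in Remark~\ref{rem:feas}}\label{app:feas}
Here $D=\bar D$, $\tau_i=i\tau_1$, and $\tau_1^r/h\to1$ as $h\to0$. We have $M=M_1\diag\{\tau_1^jI_l\}_{j=0}^{r-1}$ with an invertible $M_1$ independent of $h$. Hence $K_i=O(\tau_1^{1-r})$, which gives $hK_i\to0$ and $\tau_i^rK_i\to0$.

Since $\bar D+\alpha I_n$ is Hurwitz, there is $P>0$ with $P\bar D+\bar D^TP+2\alpha P=-I_n$. Fix $\beta>(2r-1)|PB|^2$ and take
\begin{equation*}\textstyle
W_i=\frac{4\beta}{\pi^2}e^{2\alpha\tau_i}I_m,\qquad R_i=\frac{\beta\tau_i^r}{(r!)^2}e^{2\alpha\tau_i}I_m.
\end{equation*}
Then $H\to0$ and
\begin{equation*}
\bar\Phi:=[\Phi_{ij}]_{i,j=1}^3\to\begin{bmatrix}-I_n&\mathbf{1}_{2r-1}^T\otimes PB\\ \mathbf{1}_{2r-1}\otimes B^TP&-\beta I_{(2r-1)m}\end{bmatrix}<0.
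\end{equation*}
The matrix $N=CA^{r-1}[\bar D,\ \mathbf{1}_{2r-1}^T\otimes B]$ does not depend on $h$. Since $H\ge0$, the quadratic form of $\Phi$ at $\col\{\varphi,z\}$ satisfies
\begin{equation*}
\varphi^T\bar\Phi\varphi+2z^THN\varphi-z^THz\le\varphi^T(\bar\Phi+N^THN)\varphi.
\end{equation*}
For small $h$, we have $\bar\Phi+N^THN<0$ and, therefore, $\Phi\le0$.\hfill$\blacksquare$

\end{document}
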